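\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\nY}{\tilde Y}
\newcommand{\nM}{\widetilde M}
\newcommand{\vd}{\mathsf{VD}}
\newcommand{\nvd}{\widetilde{\mathsf{VD}}}
\newcommand{\bias}{\mathsf{Bias}}
\newcommand{\fit}{\mathsf{FIT}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{When $f$-divergence Tolerates Label Noise:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wei and Liu that label noise rescales the variational form of $f$-mutual information and adds an explicit bias, and of the robustness theorems they derive from it. We write the variational objective as the mean of one score that does not depend on the label distribution. The clean objective, the noisy objective and the bias are all averages of this score, so a single conditioning proves the theorem for any number of classes. The sign of the bias then replaces the divergence-by-divergence proof of their conditional robustness theorem with one chain of inequalities. The chain applies to every $f$-divergence, including the Jeffrey divergence that they excluded. It also shows that, outside degenerate cases, the hypothesis class in that theorem has only one member.
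\end{abstract}

\section{Introduction}

Training labels are often wrong, and the rates at which they are wrong are seldom known. It is therefore useful to have objectives whose maximizers do not move when the labels are corrupted. \citet{wei2021} proposed to choose a classifier $h$ by solving
\begin{equation}\label{eq:goal}
 h_f^*\in\argmax_{h\in\cH}\ D_f(P_{h\times Y}\|Q_{h\times Y}),
\end{equation}
where $P_{h\times Y}$ is the joint law of the prediction and the label, and $Q_{h\times Y}$ is the product of its marginals. Their main result is a decoupling theorem: the noisy variational objective equals a positive multiple of the clean one, plus a bias. From it they obtain conditions under which $h_f^*$ stays optimal on noisy labels.

The original proof handles the two expectations in the objective separately. It expands the first class by class and regroups it by adding and subtracting terms. It then computes the noisy class prior, expands and regroups the second, and matches the results. The calculation is done for two classes and again for $K$ classes. Our observation is that \emph{averaging the product term over the feature} turns the whole objective into the mean of a fixed function of feature and label. After this, no class prior appears and nothing needs regrouping. Our contributions are the following, with theorem numbers in this list referring to \citet{wei2021}.

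\begin{itemize}
\item We prove the decoupling theorem, binary and multi-class (Theorems 4 and 5), by one conditioning. The robustness criterion and the robustness of total variation (Theorems 6 and 7) follow. The complete argument is Appendices \ref{app:dec} and \ref{app:crit}.
\item We remove the case analyses from the remaining results. Conditional robustness (Theorem 8) took an auxiliary theorem and six verifications; here it is one chain of inequalities, valid for every $f$. The quadratic bias estimate (Lemma 1) took an auxiliary proposition and seven calculations; here it is one application of Taylor's theorem.
\item We show that the supplementary extension to sparse noise (Theorem 9) is false for four or more classes, and we give the correct identity.
\end{itemize}

\subsection{Related works}

The closest work is \citet{wei2021}, to whom the decoupling and robustness statements are due. Our short passage from decoupling to the robustness criterion uses their comparison of variational functions, written directly instead of by contradiction. Their term-by-term calculation goes back to the invariance lemma for peer loss \citep[Lemma 2]{liu2020}; see \citet{zhu2021} for multi-class and instance-dependent versions. \citet{zhu2022} use the total variation case to rank features, and \citet{novello2025} give an analogous decoupling for a posterior estimation objective. Shannon mutual information is not robust in general \citep{xu2019}. The variational form is standard \citep{nguyen2010,nowozin2016}.

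Several of our ingredients are familiar. Linearity of a risk in the label distribution underlies the theory of symmetric losses \citep{ghosh2017}. Viewing noise as keeping or overwriting a label is the classical Doeblin decomposition; see \citet{makur2023}. The contraction inequality in Lemma \ref{lem:sign} is a case of a known bound \citep{cohen1993}. Nearest to our score is the regularizer of \citet{cheng2021}, who average the peer term over the \emph{label}. That gives a loss which depends on the noisy prior. Averaging over the feature removes this dependence, and we have not seen it used for the decoupling theorem. Our proofs rely on none of the results just cited.

\section{Learning from noisy labels with $D_f$}

Let $f:\mathbb R\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, finite on $(0,\infty)$, with $f(1)=0$. Its conjugate is $f^*(u)=\sup_v\{uv-f(v)\}$. For laws $P\ll Q$ on a finite set,
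\begin{equation}\label{eq:var}
 D_f(P\|Q):=\sum_{z:\,Q(z)>0}Q(z)f\Big(\frac{P(z)}{Q(z)}\Big)
 =\sup_g\big\{\E_P[g]-\E_Q[f^*(g)]\big\},
\end{equation}
where $g$ ranges over functions with values in $\dom f^*$. The second equality is Fenchel duality, $f=f^{**}$, at each point $z$. Jensen's inequality gives $D_f\ge0$.

\paragraph{Noise model}
Let $X$ be a feature, $Y\in\cY=\{1,\dots,K\}$ its clean label, and $\nY$ its noisy label, conditionally independent of $X$ given $Y$. Following \citet{wei2021}, the noise is \emph{uniform off-diagonal}: $\P(\nY=j\mid Y=i)=e_j$ for $i\ne j$, and
\[
 \lambda:=1-\sum_{j=1}^K e_j>0 .
\]
Label $i$ is thus reported correctly with probability $\lambda+e_i$. With $\delta_j$ the point mass at $j$, the model says that
\begin{equation}\label{eq:noise}
 \text{given $(X,Y)$, the label $\nY$ has law}\quad \lambda\delta_Y+\sum_j e_j\delta_j .
\end{equation}
This includes all binary noise with rates $e_+=\P(\nY=-1\mid Y=+1)$ and $e_-=\P(\nY=+1\mid Y=-1)$ satisfying $e_++e_-<1$. One identifies the classes $1,2$ with $+1,-1$ and takes $e_1=e_-$, $e_2=e_+$.

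\paragraph{Objectives}
For a classifier $h$ with values in $\cY$ and any random label $R$, let $P_{h\times R}$ be the law of $(h(X),R)$ and $Q_{h\times R}$ the product of its marginals. We always have $P_{h\times R}\ll Q_{h\times R}$. Write
\[
 M_f(h):=D_f(P_{h\times Y}\|Q_{h\times Y}),\qquad
 \nM_f(h):=D_f(P_{h\times\nY}\|Q_{h\times\nY}).
\]

\section{Decoupling the variational difference}

For $g:\cY\times\cY\to\dom f^*$, the clean and noisy variational differences are
\begin{align*}
 \vd_f(h,g)&:=\E_{P_{h\times Y}}[g]-\E_{Q_{h\times Y}}[f^*(g)],\\
 \nvd_f(h,g)&:=\E_{P_{h\times\nY}}[g]-\E_{Q_{h\times\nY}}[f^*(g)].
\end{align*}
By Eqn.~\eqref{eq:var}, their suprema over $g$ are $M_f(h)$ and $\nM_f(h)$. We write $g^*$ and $\tilde g^*$ for functions attaining these suprema; they depend on the classifier they accompany. Put
\[
 \Delta_f^j(h,g):=\E\big[g(h(X),j)-f^*(g(h(X),j))\big],\qquad
 \bias_f(h,g):=\sum_j e_j\Delta^j_f(h,g).
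\]

\begin{theorem}[Decoupling; Theorems 4 and 5 of Wei and Liu]\label{thm:dec}
For every $f$, $h$ and $g$,
\begin{equation}\label{eq:dec}
 \nvd_f(h,g)=\lambda\,\vd_f(h,g)+\bias_f(h,g).
\end{equation}
For two classes, $\lambda=1-e_+-e_-$ and $\bias_f=e_+\Delta_f^{-1}+e_-\Delta_f^{+1}$.
\end{theorem}

The proof (Appendix \ref{app:dec}) also explains the bias. The quantity $\Delta_f^j$ is itself a variational difference, namely the one obtained when every example receives the label $j$. So Eqn.~\eqref{eq:dec} is the mixture \eqref{eq:noise}, with each label replaced by the objective it produces. Sparse noise is discussed in Appendix \ref{app:sparse}.

\section{When $D_f$ tolerates label noise}

Fix a hypothesis space $\cH$ and a clean maximizer $h_f^*$ as in Eqn.~\eqref{eq:goal}.

\begin{definition}
Let $h_f^*\in\mathcal G\subseteq\cH$. We call $D_f$ \emph{$\mathcal G$-robust} if $h_f^*$ maximizes $\nM_f$ over $\mathcal G$, and every maximizer of $\nM_f$ over $\mathcal G$ also maximizes $M_f$.
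\end{definition}

When the clean maximizer is unique, this is Wei and Liu's requirement $h_f^*=\argmax_{\mathcal G}\nM_f$. Our wording also covers ties.

\subsection{Sign and size of the $\bias$ term}

\begin{lemma}[Sign]\label{lem:sign}
For every $f$, $h$ and $g$ we have $\bias_f(h,g)\le0$. Consequently $\nM_f(h)\le\lambda M_f(h)$.
\end{lemma}

The sign is all we will use. For completeness we also recover the size estimate.

\begin{lemma}[Size]\label{lem:size}
Let $f$ be twice continuously differentiable on $(0,\infty)$, and let $C_f:=\max_{[1/2,3/2]}f''$. If $2\lambda\le\min_je_j$, then for every $h$,
\[
 |\bias_f(h,\tilde g^*)|\le\frac{C_f}{2}\,\lambda^2\sum_j\frac1{e_j}.
\]
In particular, for two classes with $e_+,e_-<1/2$ and $\lambda\le1/6$, we have $|\bias_f(h,\tilde g^*)|\le3C_f\lambda^2$.
\end{lemma}

This gives the $O(\lambda^2)$ bound in Lemma 1 of \citet{wei2021}, whose proof also assumes $e_+,e_-<1/2$. All the divergences they list are smooth except total variation, whose bias is zero.

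\subsection{Which $D_f$ are robust?}

\begin{theorem}[Robustness criterion; Theorem 6 of Wei and Liu]\label{thm:crit}
Each of the following conditions makes $D_f$ $\cH$-robust:
\begin{itemize}
\item[(I)] $\bias_f(h,g)$ takes the same value for all $h\in\cH$ and all $g$;
\item[(II)] $\bias_f(h,\tilde g^*)\le\bias_f(h_f^*,g^*)$ for all $h\in\cH\setminus\{h_f^*\}$.
\end{itemize}
\end{theorem}

As in the original statement, (II) presupposes that the optimal functions named in it exist.

\paragraph{Total variation}
For $f(v)=\frac12|v-1|$ we have $f^*(u)=u$ on $\dom f^*=[-\frac12,\frac12]$. The bias is then zero and (I) applies.

\begin{corollary}[Theorem 7 of Wei and Liu]\label{cor:tv}
Total variation is $\cH$-robust for every $\cH$.
\end{corollary}

\paragraph{Other divergences}
Take $\cY=\{-1,+1\}$. Wei and Liu restrict attention to classifiers that fit the noisy labels at least as well as $h_f^*$ fits the clean ones. Precisely, they set
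\begin{gather*}
 \fit(h=a,R=a):=\frac{\P(h(X)=a\mid R=a)}{\P(h(X)=a)},\qquad
 m:=\max_a\fit(h_f^*=a,Y=a),\\
 \cH^*:=\big\{h\in\cH:\ \min_a\fit(h=a,\nY=a)\ge m\ge1\big\}\cup\{h_f^*\}.
\end{gather*}
Here and below, $a$ runs over the predictions that have positive probability.

\begin{theorem}[Conditional robustness; extends Theorem 8 of Wei and Liu]\label{thm:cond}
Suppose $\P(Y=+1)=\frac12$ and $e_+=e_-$. Then every $f$-divergence is $\cH^*$-robust. Moreover, if $e_+>0$, then either $\cH^*=\{h_f^*\}$ or $M_f=\nM_f=0$ throughout $\cH$.
\end{theorem}

The original theorem covers a list of divergences and omits the Jeffrey divergence, $f(v)=(v-1)\log v$. The last sentence shows why no restriction on $f$ is needed. Noise strictly reduces any finite positive amount of information, so no classifier can fit the noisy labels as well as an informative $h_f^*$ fits the clean ones. For the same reason, $\cH^*$-robustness says nothing about the other classifiers in $\cH$.

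\subsection{Correcting $D_f$ for label noise}

If the noise rates are known, we can move the bias to the left of Eqn.~\eqref{eq:dec} and take the supremum over $g$.

\begin{corollary}[Corollary 1 of Wei and Liu]
We have $\sup_g\{\nvd_f(h,g)-\bias_f(h,g)\}=\lambda M_f(h)$. The corrected objective therefore has the same maximizers as the clean one.
\end{corollary}

\section{Conclusion}

For a fixed classifier and variational function, the objective of Wei and Liu is the mean of one score, whichever label is used. Their decoupling theorem follows by linearity of expectation, and their robustness theorems follow without any analysis of individual smooth divergences. The argument needs the overwriting label to be drawn independently of the example, which is where the extension to sparse noise fails.

\appendix

\section{Proofs and additional results}

\subsection{Main result: proof of Theorem \ref{thm:dec}}\label{app:dec}

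\begin{proof}
Let $X'$ be a copy of $X$ independent of everything else, and define the score
\[
 \psi(x,y):=g(h(x),y)-\E\big[f^*(g(h(X'),y))\big].
\]
For any random label $R$, the pair $(h(X'),R)$ has law $Q_{h\times R}$, so
\[
 \E\,\psi(X,R)=\E_{P_{h\times R}}[g]-\E_{Q_{h\times R}}[f^*(g)].
\]
For $R=\nY$, $R=Y$ and $R\equiv j$, this mean is $\nvd_f(h,g)$, $\vd_f(h,g)$ and $\Delta_f^j(h,g)$ respectively. Conditioning on $(X,Y)$ and using \eqref{eq:noise} gives the theorem:
\[
 \E\,\psi(X,\nY)=\lambda\,\E\,\psi(X,Y)+\sum_je_j\,\E\,\psi(X,j).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:crit}: the robustness criterion}\label{app:crit}

\begin{proof}
Under (I), the supremum over $g$ in Eqn.~\eqref{eq:dec} gives $\nM_f=\lambda M_f+\text{const}$, so the two objectives have the same maximizers. Under (II), apply Eqn.~\eqref{eq:dec} at $(h,\tilde g^*)$ and at $(h_f^*,g^*)$. For $h\ne h_f^*$ we get
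\[
 \nM_f(h)-\lambda M_f(h)\ \le\ \bias_f(h,\tilde g^*)\ \le\ \bias_f(h_f^*,g^*)\ \le\ \nM_f(h_f^*)-\lambda M_f(h_f^*).
\]
The subtractions are valid because $0\le M_f(h)\le M_f(h_f^*)=\vd_f(h_f^*,g^*)<\infty$. Hence $\nM_f(h)\le\nM_f(h_f^*)$, and equality forces $M_f(h)=M_f(h_f^*)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sign}: sign of the bias}

\begin{proof}
Taking $v=1$ in the definition of $f^*$ gives $f^*(u)\ge u$. Hence every $\Delta_f^j$ is at most $0$, and so is the bias. Now take the supremum over $g$ in Eqn.~\eqref{eq:dec}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:size}: size of the bias}

\begin{proof}
At a point $(a,j)$, the ratio of $P_{h\times\nY}$ to $Q_{h\times\nY}$ is
\[
 r=\frac{\lambda\,\P(Y=j\mid h(X)=a)+e_j}{\lambda\,\P(Y=j)+e_j},
 \qquad\text{so}\qquad |r-1|\le\frac{\lambda}{e_j}\le\frac12 .
\]
The value $u=\tilde g^*(a,j)$ maximizes $ur-f^*(u)$. Thus $u=f'(r)$ and $f^*(u)=rf'(r)-f(r)$. By $f(1)=0$ and Taylor's theorem at $r$,
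\[
 0\le f^*(u)-u=f(1)-f(r)-f'(r)(1-r)\le\frac{C_f}2\cdot\frac{\lambda^2}{e_j^2}.
\]
Average over $a$, multiply by $e_j$ and sum over $j$. In the binary case, $e_\pm=1-\lambda-e_\mp>\frac12-\lambda\ge\frac13\ge2\lambda$, so the bound applies with $\sum_j1/e_j\le6$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cond}: conditional robustness}

\begin{proof}
If $\lambda=1$ there is no noise and nothing to prove, so let $\lambda<1$. Put $\varphi(t):=\frac12\big(f(t)+f(2-t)\big)$. This function is convex and symmetric about $1$, hence nondecreasing on $[1,2]$.

Let $R\in\{Y,\nY\}$ and write $t_a:=\fit(h=a,R=a)$. Since $R$ is balanced, the points $(a,a)$ and $(a,-a)$ have equal mass under $Q_{h\times R}$, and their likelihood ratios are $t_a$ and $2-t_a$. Therefore
\begin{equation}\label{eq:phi}
 D_f(P_{h\times R}\|Q_{h\times R})=\sum_a\P(h(X)=a)\,\varphi(t_a).
\end{equation}
Also, $t_a\ge1$ is equivalent to
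\[
 \P(h(X)=+1\mid R=+1)+\P(h(X)=-1\mid R=-1)\ge1,
\]
a condition that does not involve $a$.

If $\cH^*=\{h_f^*\}$, robustness is immediate. Otherwise take $h\in\cH^*\setminus\{h_f^*\}$. Then $m\ge1$, so the values $t_a$ for $(h_f^*,Y)$ all lie in $[1,m]$, while those for $(h,\nY)$ lie in $[m,2]$. Eqn.~\eqref{eq:phi}, Lemma \ref{lem:sign} and the optimality of $h_f^*$ give
\[
 M_f(h_f^*)\ \le\ \varphi(m)\ \le\ \nM_f(h)\ \le\ \lambda M_f(h)\ \le\ \lambda M_f(h_f^*).
\]
The middle term is finite, because each noisy likelihood ratio $2\,\P(\nY=y\mid h(X)=a)$ is at least $2e_+>0$. So $M_f(h_f^*)$ is finite, and $\lambda<1$ forces it to be $0$. Then $0\le\nM_f\le\lambda M_f\le0$ on $\cH$. Both objectives vanish there, and robustness follows.
\end{proof}

\subsection{Sparse noise: a correction}\label{app:sparse}

In the sparse model the classes form $K/2$ disjoint pairs $(i_c,j_c)$. Label $i_c$ becomes $j_c$ with probability $\alpha$, and $j_c$ becomes $i_c$ with probability $\beta$, where $s:=\alpha+\beta<1$. Theorem 9 in the appendix of \citet{wei2021} asserts that
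\begin{equation}\label{eq:false}
 \nvd_f=(1-s)\vd_f+\sum_c\big(\alpha\Delta_f^{j_c}+\beta\Delta_f^{i_c}\big),
\end{equation}
and their proofs mention corresponding extensions of the robustness results. For $K=2$ all of this is proved above. We show that it does not extend further.

\paragraph{The identity fails}
Take $f(v)=(v-1)^2$, so that $f^*(u)=u+u^2/4$, and take $g\equiv2$. Then $\nvd_f$, $\vd_f$ and every $\Delta_f^j$ equal $-1$. Eqn.~\eqref{eq:false} becomes $1=1-s+Ks/2$, which is false whenever $K\ge4$ and $s>0$.

\paragraph{The correct identity}
Let $(i(Y),j(Y))$ be the pair containing $Y$. Given $(X,Y)$, the label $\nY$ has law $(1-s)\delta_Y+\alpha\delta_{j(Y)}+\beta\delta_{i(Y)}$. The argument of Appendix \ref{app:dec} then gives
\[
 \nvd_f(h,g)=(1-s)\vd_f(h,g)+\alpha\,\E\,\psi(X,j(Y))+\beta\,\E\,\psi(X,i(Y)).
\]

\paragraph{Total variation need not be robust}
Let $X=Y$ be uniform on $\{1,2,3,4\}$, with pairs $(1,2)$ and $(3,4)$ and $\alpha=\beta=\frac14$. Let $h_1$ and $h_2$ take the values $(1,1,3,3)$ and $(1,2,3,2)$ on $x=1,2,3,4$. Both labels are uniform. Each objective is therefore the mean total variation distance between the uniform law and the law of the label given the prediction.

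For $h_1$, the conditional law is uniform on a pair, with or without noise, so $M_f(h_1)=\nM_f(h_1)=\frac12$. For $h_2$, the predictions $1,2,3$ have probabilities $\frac14,\frac12,\frac14$, and the clean distances are $\frac34,\frac12,\frac34$. The noisy conditional laws are
\[
 (\tfrac34,\tfrac14,0,0),\qquad(\tfrac18,\tfrac38,\tfrac18,\tfrac38),\qquad(0,0,\tfrac34,\tfrac14),
\]
at distances $\frac12,\frac14,\frac12$. Thus $M_f(h_2)=\frac58>\frac12$ but $\nM_f(h_2)=\frac38<\frac12$, and sparse noise changes the maximizer on $\cH=\{h_1,h_2\}$.

\end{document}
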